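# A Sharp Approximability Frontier for Sparse Boolean Matrix Tri-Factorization with Logarithmic Overhead

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sparse Boolean matrix tri-factorization (BMTF) describes a binary matrix $\mathbf X$ by $r_1$ row clusters, $r_2$ column clusters and a binary core that links them. Each row lies in at most $K_W$ clusters and each column in at most $K_H$. Overlap can always be removed by passing to about $r_1^{K_W}$ and $r_2^{K_H}$ disjoint clusters. For fixed $K_W$ and $K_H$, we determine how much of this cost a polynomial-time algorithm can avoid in the worst case, when it is allowed an additive error $\varepsilon\|\mathbf X\|_F^2$ and a factor $O(\log(1/\varepsilon))$ on the ranks, the overlap and the optimal error. Assuming P $\neq$ NP, ranks $r_1^{a_1}$ and $r_2^{a_2}$ with $a_1,a_2\ge1$ are achievable if and only if $a_1\ge K_W$ or $a_2\ge K_H$. In this regime, overlap can be exploited on either side, but not on both. The lower bound holds for inputs that have an exact factorization. We also show that both ranks can be kept linear if the core is real, the product is rounded, and the overlap is polynomial in $1/\varepsilon$.**

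***Index Terms*—Boolean matrix tri-factorization, overlapping clusters, approximation algorithms, hardness of approximation.**

## I. Introduction

Given a binary matrix $\mathbf X$, Boolean matrix factorization (BMF) approximates it by a product $\mathbf W\circ\mathbf B=\min(1,\mathbf{WB})$ of two binary matrices. Kolomvakis, Vandaele and Gillis [1] added a third factor, so that rows and columns have their own clusters and a core records which clusters interact. They observed that this model needs constraints to say more than BMF, and they used sparsity.

**Definition 1** (Sparse BMTF)**.** *A BMTF of $\mathbf X\in\{0,1\}^{m\times n}$ with ranks $(r_1,r_2)$ consists of $\mathbf W\in\{0,1\}^{m\times r_1}$, $\mathbf S\in\{0,1\}^{r_1\times r_2}$ and $\mathbf H\in\{0,1\}^{r_2\times n}$. Its error is $\|\mathbf X-\mathbf W\circ\mathbf S\circ\mathbf H\|_F^2$. It has overlap $(K_W,K_H)$ if each row of $\mathbf W$ has at most $K_W$ ones and each column of $\mathbf H$ has at most $K_H$ ones. We write $\mathrm{OPT}$ for the least error with given ranks and overlap.*

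The method of [1] solves integer programs whose worst-case cost is exponential in the ranks, and scalable algorithms are left as future work. Its synthetic experiments show three regimes. An exact factorization is reported in 100% of the runs for overlap $(1,1)$, in 45% for $(2,1)$, and in 0.7% for $(2,2)$. This raises the question of whether overlap on both sides is an obstacle for every efficient algorithm.

Earlier work does not answer it. For disjoint clusters, clustering rows and columns separately gives a constant-factor approximation [2]. The approximation schemes for BMF take time at least exponential in the rank [3], [4]. For real two-factor models with sparse, bounded coefficients, Bhaskara and Tai [5] obtain an additive error with overhead polynomial in $1/\varepsilon$. The Boolean rank is hard to approximate [6], but this concerns exact factorizations. Metzler and Miettinen [7] pointed to overlap as a source of difficulty for Boolean tensors and studied models with one disjoint mode. More recent results concern identifiability [8], or recovery of random factors [9], [10].

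**Contribution and outline of the paper.** In Section II, we state our main result, a complete description of the ranks that are achievable in polynomial time with subpolynomial overhead in $1/\varepsilon$. To our knowledge, neither an approximation algorithm polynomial in the ranks nor a hardness result at constant relative error was known for overlapping BMTF. Section III gives the algorithm. Section IV proves the matching lower bound, which is the main technical contribution, and extends the result to tensors. Section V treats a real core, and Section VI discusses what remains open.

## II. The approximability frontier

Let us first describe what overlap saves. If we group the rows that have the same set of memberships, we obtain at most $(r_1+1)^{K_W}$ disjoint clusters and the same approximation of $\mathbf X$. The same holds for the columns. We measure an algorithm by how much it improves on the exponents $K_W$ and $K_H$.

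**Definition 2** (Achievable exponents)**.** *Fix $K_W,K_H\ge1$. A pair of reals $a_1,a_2\ge1$ is achievable if there is a function $T=T(\varepsilon)$, with $T=\varepsilon^{-o(1)}$ as $\varepsilon\to0$, that has the following property. For each fixed $\varepsilon\in(0,1/2]$, some deterministic polynomial-time algorithm maps every input $(\mathbf X,r_1,r_2)$ to a BMTF with ranks at most $(Tr_1^{a_1},Tr_2^{a_2})$, overlap $(T,T)$, and error at most*
$$T\cdot\mathrm{OPT}+\varepsilon\|\mathbf X\|_F^2 .$$

The ranks are part of the input, and nothing is assumed about $\mathbf X$. The additive term is relative to the number of ones, so it is meaningful for sparse data.

**Theorem 1.** *If $a_1\ge K_W$ or $a_2\ge K_H$, then $(a_1,a_2)$ is achievable, with $T=O(\log(1/\varepsilon))$. If $a_1<K_W$ and $a_2<K_H$, then $(a_1,a_2)$ is not achievable unless P $=$ NP.*

For the three regimes of [1], this reads as follows.

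| Overlap | Minimal achievable ranks, up to the factor $T$, if P $\neq$ NP |
|---|---|
| $(1,1)$ | $(r_1,r_2)$ |
| $(2,1)$ | $(r_1,r_2)$ |
| $(2,2)$ | $(r_1,r_2^2)$ or $(r_1^2,r_2)$ |

In the last case, even $(r_1^{1.99},r_2^{1.99})$ is not achievable. Auxiliary notation below is local to each section.

## III. Approximation with overlap on one side

In this section, we approximate sparse BMF and then reduce to it. We use the following fact [11]. Suppose that each row $i$ has a gain $\gamma(i,\mathbf v)$ for each candidate $\mathbf v$ in an explicit list. The function
$$\mathcal A\mapsto\sum_i\max\Big(0,\max_{\mathbf v\in\mathcal A}\gamma(i,\mathbf v)\Big)\tag{1}$$
is monotone and submodular. Hence the greedy choice of $r$ candidates attains at least half of the best value of $r$ candidates.

Call a binary matrix a *layer* if it has at most $r$ distinct nonzero rows, and let $\omega=\|\mathbf X\|_F^2>0$. We obtain candidates from small samples of a cluster, as in [3], [4]. The point of the next lemma is that the loss is proportional to $\omega$ and not to $mn$.

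**Lemma 1.** *Let $\lambda\ge2$ and $\theta\in(0,1)$. Let $\mathbf M$ equal $-\lambda$ on the zeros of $\mathbf X$, and $0$ or $1$ on its ones. In time $(mn)^{O(\lambda^2/\theta^2)}$, one can find a layer $\mathbf Y$ such that*
$$\langle\mathbf M,\mathbf Y\rangle\ge\tfrac12\big(\langle\mathbf M,\mathbf Y^*\rangle-\theta\omega\big)$$
*for every layer $\mathbf Y^*$. Equal columns of $\mathbf M$ give equal columns of $\mathbf Y$.*

*Proof.* Let $q=\lceil(36\lambda/\theta)^2\rceil$. Each $q$-tuple of rows defines a candidate $\mathbf v\in\{0,1\}^n$, where $v_j=1$ if and only if the entries of $\mathbf M$ in these rows and in column $j$ have a positive sum.

Let $P$ be a maximal set of equal nonzero rows of $\mathbf Y^*$. Let $\mu_j$ and $x_j$ be the averages over $P$ of column $j$ of $\mathbf M$ and of $\mathbf X$. Draw the tuple uniformly from $P^q$, and consider the loss $\max(0,\mu_j)-\mu_jv_j$.

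- If $x_j\ge1/2$, we bound the loss by the absolute error of the sample mean. Its expectation is at most $\lambda/\sqrt q\le2\lambda x_j/\sqrt q$.
- If $x_j<1/2$, then $-\lambda\le\mu_j<0$. Moreover, $v_j=1$ requires that more than two thirds of the sampled entries of $\mathbf X$ are ones. By Chebyshev's inequality, the expected loss is at most $36\lambda x_j/q$.

In both cases, the expected loss is at most $\theta x_j$. So some candidate loses, against the best possible binary row for $P$, at most $\theta$ times the number of ones of $\mathbf X$ in $P$. There are at most $r$ sets $P$, and they are disjoint. It remains to maximize (1) greedily with $\gamma(i,\mathbf v)=\langle\mathbf M(i,:),\mathbf v\rangle$, and to give each row its best selected candidate, or zero. Every candidate takes equal values on equal columns of $\mathbf M$. □

The algorithm adds layers, lowering the penalty on zeros as the ones get covered.

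**Covering algorithm for sparse BMF**

Input: $\mathbf X$, rank $r$, sparsity $K$, accuracy $\varepsilon\in(0,1/2]$. Let $\ell=1+\lceil\ln(2/\varepsilon)\rceil$.

1. For each guess $E'\in\{0,\dots,\omega\}$, set $\Delta=E'+\varepsilon\omega/(8K\ell)$, start with no layers, and repeat at most $4K\ell$ times:
   - 1.1. Let $u$ be the number of uncovered ones. Stop if $u\le\max(8K\Delta,\varepsilon\omega/2)$.
   - 1.2. Let $\lambda=u/(4K\Delta)$. Let $\mathbf M$ be $1$ on the uncovered ones, $0$ on the covered ones, and $-\lambda$ on the zeros of $\mathbf X$.
   - 1.3. Add the layer given by Lemma 1 with $\theta=\varepsilon/(16K)$.
2. Return the OR of the layers for the guess with the least error.

**Theorem 2.** *Let $E$ be the least error of a BMF $\mathbf W^*\circ\mathbf B^*$ of rank $r$ with at most $K$ ones per row of $\mathbf W^*$. The covering algorithm runs in time $(mn)^{\mathrm{poly}(K/\varepsilon)}$. It returns a BMF $\mathbf W\circ\mathbf B$ of rank at most $4K\ell r$, with at most $4K\ell$ ones per row of $\mathbf W$, and error at most $8K\ell E+\varepsilon\|\mathbf X\|_F^2$. Equal columns of $\mathbf X$ give equal columns of $\mathbf B$.*

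*Proof.* The rows of $\mathbf B$ are the distinct nonzero rows of each layer, which gives the bounds on the rank and the sparsity. In Step 1.2 we have $2<\lambda\le2\ell/\varepsilon$, which gives the running time. The claim on equal columns follows by induction from Lemma 1.

Consider the guess $E'=E$. The matrix $\mathbf W^*\circ\mathbf B^*$ is the OR of $K$ layers, where the $k$th layer uses the $k$th membership of each row. Each of them covers at most $\Delta$ zeros. Together they cover at least $u-\Delta\ge7u/8$ of the uncovered ones. So one of them has gain at least
$$\frac{7u}{8K}-\lambda\Delta=\frac{5u}{8K}.$$
Since $\theta\omega\le u/(8K)$, the layer that we add has gain at least $u/(4K)$.

Suppose that this layer covers $u'$ new ones. Then $u'\ge u/(4K)$, so the stopping condition holds after at most $4K\ell$ rounds. As its gain is nonnegative, the layer covers at most $u'/\lambda=4K\Delta\,u'/u$ zeros. The ratios $u'/u$ sum to at most $\ell$: the last is at most $1$, and the others are at most $\ln(u/(u-u'))$, which telescopes to at most $\ln(2/\varepsilon)$.

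Hence at most $4K\ell\Delta=4K\ell E+\varepsilon\omega/2$ zeros are covered. Since $\ell\ge2$, at most $8KE+\varepsilon\omega/2$ ones remain uncovered. The sum is at most $8K\ell E+\varepsilon\omega$. □

**Corollary 1.** *For fixed $K_W$, $K_H$ and $\varepsilon$, one can find in polynomial time a BMTF with ranks at most $(4K_W\ell r_1,(r_2+1)^{K_H})$, overlap $(4K_W\ell,1)$, and error $O(K_W\ell)\,\mathrm{OPT}+\varepsilon\|\mathbf X\|_F^2$.*

*Proof.* An optimal product has at most $k=(r_2+1)^{K_H}$ distinct columns. Consider the $k$-median problem on the columns of $\mathbf X$ in the Hamming metric, with centers among these columns. By the triangle inequality, its optimum is at most $2\,\mathrm{OPT}$. Apply the $20/3$-approximation of [12], and replace each column by its center. The resulting matrix $\tilde{\mathbf X}$ differs from $\mathbf X$ in at most $14\,\mathrm{OPT}$ entries.

Apply Theorem 2 to $\tilde{\mathbf X}$ with $r=r_1$ and $K=K_W$. Here $E\le15\,\mathrm{OPT}$ and $\|\tilde{\mathbf X}\|_F^2\le\|\mathbf X\|_F^2+14\,\mathrm{OPT}$. The factor $\mathbf B$ has at most $k$ distinct columns, so $\mathbf B=\mathbf S\circ\mathbf H$ with a single one in each column of $\mathbf H$. The triangle inequality gives the error bound. □

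Corollary 1 and its transpose prove the first half of Theorem 1.

## IV. Hardness with overlap on both sides

We now construct matrices whose rows can be clustered in many equally good ways, and likewise for the columns. A small BMTF exists only if these choices can be made compatible with each other.

**Label cover.** An instance consists of a simple biregular bipartite graph $(U,V,E)$ and a map $\pi_e:[R]\to[R]$ for each edge, where $[R]=\{1,\dots,R\}$. Labels $\alpha_u,\beta_v\in[R]$ satisfy $e=uv$ if $\pi_e(\alpha_u)=\beta_v$. We use the following consequence of the PCP and parallel repetition theorems [13], [14], in the regular form of [15].

*There is a constant $A$ such that, for every $\delta\in(0,1/2]$ and some $R\le\delta^{-A}$, it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a fraction $\delta$ of the edges.*

By duplicating labels, we may assume $R\ge1/\delta$.

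**Parameters.** Fix $K_W,K_H\ge2$ and $\eta\in(0,1)$. Let $K=\max(K_W,K_H)$ and
$$b=\Big\lceil\frac{2K(K+1)}{\eta}\Big\rceil,\qquad\zeta=\frac{\eta}{4K},\qquad h=\Big\lceil b\ln\frac2\zeta\Big\rceil,\qquad\theta=\frac{\zeta}{2h}.$$
Let $C$ be a large constant, which will bound the average overlap. Take a label cover instance with $\delta=1/(512C^2h^2)$.

Let $\Omega=[b]^R$, $L=|\Omega|$ and $\Omega_\alpha=\{x\in\Omega:x_\alpha=1\}$. Set systems of this kind are standard in reductions to set cover [15]. Choose $p=2^{-k}$ such that
$$\frac b\theta\ln(2R)\le pL^2<\frac{2b}{\theta}\ln(2R).\tag{2}$$
For $C$ large, $k\ge1$. All these numbers are independent of the size of the graph.

Finally, let $D=2^d$ be the least power of two that exceeds both $K(|U|+|V|)$ and a sufficiently large constant. Put
$$N=D^L,\qquad r=N^{1+(K+1)/b}.$$
The number $r$ is an integer because $b$ divides $L$. All $o(\cdot)$ terms refer to $d\to\infty$, uniformly over instances and factorizations.

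**The matrix.** Each $u\in U$ has a set $I_u$ of $N^{K_W}$ rows, one for each choice of the coordinates
$$w_0\in\mathbb F_2^{dL},\qquad w_{s,x}\in\mathbb F_D\quad(s\in[K_W-1],\ x\in\Omega).$$
Likewise, each $v\in V$ has a set $J_v$ of $N^{K_H}$ columns, with coordinates $z_0$ and $z_{t,y}$ for $t\in[K_H-1]$ and $y\in\Omega$.

Fix a surjective $\mathbb F_2$-linear map $\Lambda:\mathbb F_D\to\mathbb F_2^k$. Number the tuples $\iota=(s,t,x,y)$ by distinct odd integers $n_\iota=1,3,5,\dots$. A row and a column determine the *tests*
$$\xi_0=\langle w_0,z_0\rangle\in\mathbb F_2,\qquad\xi_\iota=\Lambda\big((w_{s,x}z_{t,y})^{n_\iota}\big)\in\mathbb F_2^k .$$
Each test depends on one row coordinate and one column coordinate. A test $\xi_\iota$ is *active* if it equals $0$, which has probability $p$ for a uniform value. The term "active" never applies to $\xi_0$.

The tests with a given $(s,t)$ form a *panel*, indexed by $\Omega\times\Omega$. On an edge $e$, a panel is

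- *empty* if it has no active test;
- *full* if it has an active test in $\Omega_\alpha\times\Omega_{\pi_e(\alpha)}$ for every $\alpha\in[R]$;
- *partial* otherwise.

Let $e=uv$ be an edge. An entry of the block $I_u\times J_v$ is *special* if $\xi_0=1$ and all panels are empty. In this block, $\mathbf X$ equals $1$ if and only if the entry is special or some panel is partial. Outside the edge blocks, $\mathbf X$ equals $0$. The matrix can be built in polynomial time.

**Lemma 2.** *If the label cover instance is satisfiable, then $\mathbf X$ has an exact BMTF with ranks $(r,r)$ and overlap $(K_W,K_H)$.*

*Proof.* Take a satisfying labeling. We partition each $I_u$ in $K_W$ ways and use all parts as clusters. For $s\in[K_W-1]$, the $s$th partition is by the value of $(w_{s,x})_{x\in\Omega}$. The last partition is by the values of $w_0$ and of all $w_{s,x}$ with $x\in\Omega_{\alpha_u}$. The number of clusters is at most $|U|KN^{1+K/b}\le r$, since $|U|K\le D\le N^{1/b}$. We treat the columns in the same way, using $\beta_v$, and pad with empty clusters.

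Let $uv$ be an edge. A cluster of the $s$th row partition and a cluster of the $t$th column partition determine the panel $(s,t)$. We link them if it is partial. Two clusters of the last partitions determine $\xi_0$ and, in every panel, the tests in $\Omega_{\alpha_u}\times\Omega_{\beta_v}$. We link them if $\xi_0=1$ and none of these tests is active. There are no other links.

The links of the first kind cover exactly the entries that have a partial panel. Those of the second kind cover all special entries. An entry covered by a link of the second kind has no full panel, because $\beta_v=\pi_e(\alpha_u)$. It is therefore special or has a partial panel, so it is a one of $\mathbf X$. □

For the converse, we must handle arbitrary clusters, which need not be defined by coordinates. This takes two lemmas. Let us say that $Z\subseteq\Omega$ *captures* the label $\alpha$ if $|\Omega_\alpha\setminus Z|<\theta L$.

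**Lemma 3.** *A set $Z$ with $|Z|\le(1-\zeta)L$ captures fewer than $h$ labels.*

*Proof.* The union of $h$ distinct sets $\Omega_\alpha$ has size $(1-(1-1/b)^h)L\ge(1-\zeta/2)L$. If $Z$ captures all $h$ labels, it misses fewer than $h\theta L=\zeta L/2$ points of this union. □

Call a coordinate *spread* on a set of rows, or of columns, if none of its values occurs on more than a fraction $1/d$ of the set.

**Lemma 4.** *Fix an edge $uv$. Let $\mathcal P$ and $\mathcal Q$ be families of nonempty subsets of $I_u$ and $J_v$, with repetitions allowed, such that each row and column lies in at most $8C$ of them. On each set, declare some of its spread coordinates hidden. Call a test hidden on $P\times Q$ if at least one of its two coordinates is hidden.*

*Let $\mu_{PQ}$ be the joint law of the tests at a uniform entry of $P\times Q$. Let $\tilde\mu_{PQ}$ be obtained from it by replacing the hidden tests with independent uniform values. Then the total variation distances satisfy*
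$$\sum_{P\in\mathcal P,\,Q\in\mathcal Q}|P||Q|\;d_{\rm TV}(\mu_{PQ},\tilde\mu_{PQ})=o(|I_u||J_v|).$$

*Proof.* The tests take values in a group of constant size. At an entry $(i,j)$, a character of this group has the form
$$\chi(i,j)=(-1)^{c_0\xi_0+\sum_\iota\operatorname{Tr}(c_\iota(w_{s,x}z_{t,y})^{n_\iota})},$$
where $\operatorname{Tr}:\mathbb F_D\to\mathbb F_2$ is the trace. A coefficient is nonzero exactly when $\chi$ involves the corresponding test.

The two laws have the same Fourier coefficient at $\chi$ unless $\chi$ involves a hidden test, in which case that of $\tilde\mu_{PQ}$ is zero. So their distance is at most the sum of $|\mathbb E_{P\times Q}\,\chi|$ over the latter characters. By symmetry, it suffices to fix $\chi$ and to bound the contribution of the sets $P$ on which the row coordinate of some test involved in $\chi$ is hidden.

Fix such a set $P$, and suppose first that this test is $\iota=(s,t,x,y)$. Since $w_{s,x}$ is spread, the value of $w_{s,x}^{n_\iota}$ differs between $i$ and $i'$ for all but a fraction $n_\iota/d$ of the pairs $i,i'\in P$. For a pair where it differs, fix all column coordinates except $z=z_{t,y}$. Then
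$$\chi(i,j)\chi(i',j)=\pm(-1)^{\operatorname{Tr}f(z)}.$$
The polynomial $f$ has only odd exponents. Since the exponents of different tests are distinct, its coefficient of $z^{n_\iota}$ is nonzero. Weil's bound [16, Th. 5.38] states that $|\sum_z(-1)^{\operatorname{Tr}f(z)}|\le(\deg f-1)\sqrt D$ when $\deg f$ is odd. Thus $|\mathbb E_{j\in J_v}\chi(i,j)\chi(i',j)|=O(D^{-1/2})$.

If the test is $\xi_0$, this expectation is zero whenever $i$ and $i'$ differ in $w_0$, which holds for all but a fraction $1/d$ of the pairs.

In both cases, the Cauchy–Schwarz inequality gives
$$\sum_{Q\in\mathcal Q}\Big|\sum_{P\times Q}\chi\Big|\le8C\sum_{j\in J_v}\Big|\sum_{i\in P}\chi(i,j)\Big|\le8C\,|P||J_v|\cdot O\big(d^{-1}+D^{-1/2}\big)^{1/2}.$$
We conclude by summing over $P$, since $\sum_P|P|\le8C|I_u|$. □

Let $\rho$ be the probability that independent uniform tests make an entry special. By (2) and $1-p\ge e^{-2p}$,
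$$\rho=\tfrac12(1-p)^{(K_W-1)(K_H-1)L^2}\ge\tfrac12(2R)^{-4K^2b/\theta}.\tag{3}$$
For every rectangle $P\times Q$ in an edge block, we have
$$\#\{\text{special entries of }P\times Q\}=\rho|P||Q|+o(|I_u||J_v|).\tag{4}$$
Indeed, this is trivial if $|P|<|I_u|/d$. Otherwise, each value of a coordinate occurs on at most a fraction $d/D\le1/d$ of $P$, and Lemma 4 applies with all tests hidden.

**Theorem 3.** *Let $K_W,K_H\ge2$ and $\eta\in(0,1)$. There are $c,\varepsilon_0>0$ such that, for every fixed $\varepsilon\in(0,\varepsilon_0]$, it is NP-hard to distinguish the following cases, given $\mathbf X\in\{0,1\}^{m\times n}$ and $r$.*

*(i) $\mathbf X$ has an exact BMTF with ranks $(r,r)$ and overlap $(K_W,K_H)$.*

*(ii) Every BMTF with ranks at most $(r^{K_W-\eta},r^{K_H-\eta})$, at most $\varepsilon^{-c}m$ ones in $\mathbf W$, and at most $\varepsilon^{-c}n$ ones in $\mathbf H$ has error greater than $\varepsilon\|\mathbf X\|_F^2$.*

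*This remains true when $r$ is required to exceed any given constant.*

*Proof.* Satisfiable instances give (i) by Lemma 2. Suppose that no labeling satisfies more than a fraction $\delta$ of the edges. Take a BMTF with the ranks in (ii), at most $Cm$ ones in $\mathbf W$, and at most $Cn$ ones in $\mathbf H$. By the choice of $b$, it has at most $N^{K_W-\eta/2}$ row clusters and $N^{K_H-\eta/2}$ column clusters. Let $M=|E|N^{K_W+K_H}$ be the number of entries in edge blocks, so that $\|\mathbf X\|_F^2\le M$.

*Step 1: cutting the clusters into pieces.* We describe this step for the rows; the columns are treated in the same way. Call a row *heavy* if it lies in more than $8C$ clusters. At most $m/8$ rows are heavy. Remove them from all clusters, and intersect each cluster with each $I_u$.

Let $P^\circ$ be one of the resulting sets. For $i\in P^\circ$, let $\sigma(i)$ be the set of coordinates whose value at $i$ occurs in at least $|P^\circ|/d^2$ rows of $P^\circ$. Split $P^\circ$ according to $\sigma(i)$. This gives a bounded number of *pieces*, each with its own set $\sigma$. Write $\sigma_s=\{x\in\Omega:w_{s,x}\in\sigma\}$.

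A piece $P$ is *exceptional* if

- (a) $|P|<|P^\circ|/d$, or
- (b) $w_0\in\sigma$ and $|\sigma_s|>(1-\zeta)L$ for every $s$.

Since $\sum|P^\circ|\le Cm$, the pieces of type (a) contain $O(m/d)$ rows in total. On any piece, each coordinate in $\sigma$ takes at most $d^2$ values. So a piece of type (b) has at most $d^{O(1)}N^{\zeta K}=d^{O(1)}N^{\eta/4}$ rows. Within each $I_u$, these pieces contain at most $d^{O(1)}N^{K_W-\eta/4}=o(|I_u|)$ rows. Altogether, only $o(m)$ rows lie in an exceptional piece.

The other pieces are *regular*. On a regular piece $P$, the coordinates outside $\sigma$ are spread, because (a) fails. We declare them hidden. We also attach a list of labels $\mathcal L(P)$ to $P$. If $w_0\notin\sigma$, the list is empty. Otherwise, since (b) fails, we can choose $s=s(P)$ with $|\sigma_s|\le(1-\zeta)L$, and $\mathcal L(P)$ consists of the labels captured by $\sigma_s$. By Lemma 3, $|\mathcal L(P)|<h$.

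*Step 2: unmatched pieces cover zeros.* Let $P\subseteq I_u$ and $Q\subseteq J_v$ be regular pieces on an edge $e=uv$. Call them *unmatched* if $\pi_e(\mathcal L(P))\cap\mathcal L(Q)=\emptyset$. The value of an entry is a function of the tests, and we claim that unmatched pieces satisfy
$$\tilde\mu_{PQ}(\text{the entry is }0)\ge\tfrac12\,\tilde\mu_{PQ}(\text{the entry is special}).\tag{5}$$

If $\xi_0$ is hidden, flipping it preserves $\tilde\mu_{PQ}$ and turns a special entry into a zero. This proves (5) in that case.

Otherwise, let $\mathcal H$ be the set of hidden tests of the panel $(s(P),t(Q))$. For each $\alpha$, we have $\alpha\notin\mathcal L(P)$ or $\pi_e(\alpha)\notin\mathcal L(Q)$. So $\mathcal H$ contains at least $\theta L^2/b$ tests in $\Omega_\alpha\times\Omega_{\pi_e(\alpha)}$. By (2), the probability under $\tilde\mu_{PQ}$ that none of them is active is at most $\exp(-p\theta L^2/b)\le1/(2R)$. Hence the tests in $\mathcal H$ make the panel full with probability at least $1/2$.

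This event is independent of the event $\mathcal E$ that no test outside $\mathcal H$ is active. When both occur, one panel is full and all others are empty, so the entry is $0$. Every special entry satisfies $\mathcal E$, and (5) follows.

*Step 3: most entries have no matching labels.* Let $\mathcal L(i)$ be the union of the lists of the regular pieces that contain row $i$, and define $\mathcal L(j)$ for columns likewise. These lists have size at most $8Ch$. Call an entry $(i,j)$ of the block of $e$ *clean* if neither $i$ nor $j$ is heavy and $\pi_e(\mathcal L(i))\cap\mathcal L(j)=\emptyset$.

Label each vertex independently by choosing one of its rows or columns uniformly, and then a uniform label from its list, or any label if the list is empty. This labeling satisfies at most a fraction $\delta$ of the edges. So the lists match on at most a fraction $(8Ch)^2\delta=1/8$ of the $M$ entries. By biregularity, heavy rows and heavy columns each account for at most $M/8$ entries. Thus at least $5M/8$ entries are clean.

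In each edge block, the clean entries form a disjoint union of at most $4^R$ rectangles, one for each pair of lists. By (4), at least $5\rho M/8-o(M)$ clean entries are special. Discard those whose row or column lies in an exceptional piece. By Step 1 and biregularity, at least $\rho M/2$ entries remain for $d$ large.

*Step 4: counting the errors.* If the BMTF leaves half of the remaining entries uncovered, its error is at least $\rho M/4$.

Otherwise, consider all rectangles $P\times Q$ in edge blocks formed by unmatched regular pieces of clusters that are linked by $\mathbf S$. They contain at least $\rho M/4$ special entries. By (5) and Lemma 4, they contain at least $\rho M/8-o(M)$ zeros of $\mathbf X$, counted with multiplicity. Each of these zeros is an error, and it is counted at most $(8C)^2$ times.

In both cases, for $d$ large, the error exceeds
$$\frac{\rho}{600C^2}\,\|\mathbf X\|_F^2 .$$
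By (3) and $R\le(512C^2h^2)^A$, this is at least $C^{-B}\|\mathbf X\|_F^2$, where $B$ depends only on $K$ and $\eta$. We take $c=1/B$ and $C=\varepsilon^{-c}$, with $\varepsilon_0$ small enough that $C$ is large. Finally, $r$ grows with $D$. □

In particular, the problem of [1], with its prescribed ranks and overlap, is NP-hard to solve within some constant relative error whenever $K_W,K_H\ge2$, even on inputs with an exact factorization.

*Proof of Theorem 1.* Only the second half remains. If $1\le a_1<K_W$ and $1\le a_2<K_H$, then $K_W,K_H\ge2$. Choose $\eta\in(0,1)$ with $2\eta\le\min(K_W-a_1,K_H-a_2)$. If $(a_1,a_2)$ is achievable, we can fix $\varepsilon\le\varepsilon_0$ with $T(\varepsilon)\le\varepsilon^{-c}$, and require $r^\eta\ge T(\varepsilon)$. On input $(\mathbf X,r,r)$, the output of the algorithm then meets the size constraints in (ii). Its error is at most $\varepsilon\|\mathbf X\|_F^2$ in case (i), and larger in case (ii). Hence P $=$ NP. □

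BMTF is the order-two case of the Boolean Tucker decomposition [17], which has a binary core tensor and one binary factor for each mode. Definition 2 extends directly, with a rank $r_k$, an overlap $K_k$ and an exponent $a_k\ge1$ in each mode.

**Corollary 2.** *Assume P $\neq$ NP. For Boolean Tucker decompositions of any fixed order at least two, the exponents $(a_k)$ are achievable if and only if $a_k<K_k$ holds in at most one mode.*

*Proof.* If two modes have $a_k<K_k$, give all other modes size one and apply Theorem 1. Otherwise, cluster the slices successively in all modes but one, as in Corollary 1, leaving out the mode with $a_k<K_k$ if there is one. Each step multiplies the distance to the optimal product by at most $15$, and it preserves equalities between slices in the earlier modes. Then apply Theorem 2 to the unfolding along the remaining mode. As equal columns stay equal, $\mathbf B$ defines the core. □

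## V. Overlap on both sides with a real core

In this section, we show that both ranks can be kept linear after two relaxations: the core is real, and the overlap is polynomial in $1/\varepsilon$.

For a partition $\mathcal P$ of the rows or of the columns, let $\boldsymbol\Pi_{\mathcal P}$ be the orthogonal projection that averages over each part. The next lemma adapts an observation of Bhaskara and Tai [5], that a single data vector gives a useful direction for its cluster.

**Lemma 5.** *Given a rational matrix $\mathbf G\ne\mathbf 0$ and $r$, one can find in polynomial time a partition $\mathcal P'$ of the rows into at most $r+1$ parts such that*
$$\|\boldsymbol\Pi_{\mathcal P'}\mathbf G\|_F^2\ge\frac{\|\boldsymbol\Pi_{\mathcal P}\mathbf G\|_F^4}{3\|\mathbf G\|_F^2}$$
*for every partition $\mathcal P$ into at most $r$ parts.*

*Proof.* Let $\mathbf g_i$ be the rows of $\mathbf G$, and use the gains $2\langle\mathbf g_i,\mathbf v\rangle-\|\mathbf v\|^2$ in (1). For a part $P$ of $\mathcal P$ with mean $\bar{\mathbf g}\neq\mathbf 0$, put $x_P=|P|\|\bar{\mathbf g}\|^2$ and $y_P=\sum_{i\in P}\|\mathbf g_i\|^2$. Since $\sum_{i\in P}\langle\mathbf g_i,\bar{\mathbf g}\rangle^2\ge|P|\|\bar{\mathbf g}\|^4$, some nonzero row $\mathbf g$ satisfies
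$$|P|\langle\mathbf g,\bar{\mathbf g}\rangle^2/\|\mathbf g\|^2\ge x_P^2/y_P .$$
Round $\langle\mathbf g,\bar{\mathbf g}\rangle/\|\mathbf g\|^2$ toward zero to a signed power of two $\tau$. Then $\tau\mathbf g$ has total gain at least $\frac34x_P^2/y_P$ on $P$.

The exponent of $\tau$ is polynomially bounded in the input size, so we can list all candidates of this form. By Cauchy–Schwarz, $\sum_Px_P^2/y_P\ge\|\boldsymbol\Pi_{\mathcal P}\mathbf G\|_F^4/\|\mathbf G\|_F^2$, and the greedy choice gains at least $3/8$ of this. Group the rows by their best selected candidate, with one more part for those without a positive gain. The mean of a part maximizes its total gain, so $\|\boldsymbol\Pi_{\mathcal P'}\mathbf G\|_F^2$ is at least the greedy value. □

We use the lemma within a fully corrective greedy method, as in [18]. The step specific to three factors is that projecting on the row side does not destroy the column clusters, so the two sides can be found one after the other.

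**Theorem 4.** *Let $\kappa=K_WK_H$ and $\varepsilon\in(0,1)$. In time polynomial in $m,n,r_1,r_2,\kappa$ and $1/\varepsilon$, one can find binary $\mathbf W$ and $\mathbf H$ and a real, possibly signed, core $\mathbf S$ with the following properties. The ranks are at most $(Tr_1,Tr_2)$ and the overlap is $(T,T)$, where $T=O((\kappa/\varepsilon)^8)$. Thresholding $\mathbf{WSH}$ at $1/2$ gives error at most $4\kappa^2\,\mathrm{OPT}+\varepsilon\|\mathbf X\|_F^2$.*

*Proof.* Let $\nu=\|\mathbf X\|_F>0$ and $\gamma=\varepsilon/(24\kappa)$. Let $\Phi(\mathbf F)$ be the squared distance from $\mathbf F$ to the convex set of matrices that are at least $1$ on the ones of $\mathbf X$ and at most $0$ on its zeros. Thresholding $\mathbf F$ at $1/2$ makes at most $4\Phi(\mathbf F)$ errors.

Let $\mathbf F^*$ be the ordinary product of optimal Boolean factors. Its entries are integers in $[0,\kappa]$, so $\Phi(\mathbf F^*)\le\kappa^2\,\mathrm{OPT}$. By pairing the $s$th membership of each row with the $t$th membership of each column, we write $\mathbf F^*$ as a sum of $\kappa$ binary matrices $\mathbf Y$. Each satisfies $\mathbf Y=\boldsymbol\Pi_{\mathcal P}\mathbf Y\boldsymbol\Pi_{\mathcal Q}$ for partitions into at most $r_1+1$ and $r_2+1$ parts, and $\|\mathbf Y\|_F^2\le\nu^2+\mathrm{OPT}\le2\nu^2$.

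We start with no clusters. At all times, $\mathbf F=\mathbf{WSH}$ minimizes $\Phi$ over real $\mathbf S$, which is a convex quadratic program. Let $\mathbf F+\mathbf G$ be the point of the convex set nearest to $\mathbf F$. Then $\nabla\Phi(\mathbf F)=-2\mathbf G$, $\langle\mathbf G,\mathbf F\rangle=0$ and $\|\mathbf G\|_F^2=\Phi(\mathbf F)\le\nu^2$. One round proceeds as follows.

1. Let $\boldsymbol\Pi$ be the orthogonal projection onto the column space of $\mathbf W$. Apply Lemma 5 to $(\mathbf I-\boldsymbol\Pi)\mathbf G$ with $r=r_1+1$. If the partition found has squared projection at least $\gamma^4\nu^2/3$, add its parts to $\mathbf W$ and repeat. Each repetition lowers $\|(\mathbf I-\boldsymbol\Pi)\mathbf G\|_F^2$ by at least that amount, so there are at most $3/\gamma^4$ of them.
2. Apply Lemma 5 to $(\boldsymbol\Pi\mathbf G)^\top$ with $r=r_2+1$. Add the parts of the resulting partition $\mathcal Q'$ to $\mathbf H$, and recompute $\mathbf F$ and $\mathbf G$.

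A call on a zero matrix is skipped.

Suppose that $\Phi(\mathbf F)>\Phi(\mathbf F^*)+\varepsilon\nu^2/4$ at the start of a round. By convexity, $\langle\mathbf G,\mathbf F^*\rangle>\varepsilon\nu^2/8$. So one of the matrices $\mathbf Y$ has $\langle\mathbf G,\mathbf Y\rangle>\varepsilon\nu^2/(8\kappa)$, and its partitions satisfy $\|\boldsymbol\Pi_{\mathcal P}\mathbf G\boldsymbol\Pi_{\mathcal Q}\|_F\ge2\gamma\nu$.

When the first step ends, Lemma 5 gives $\|\boldsymbol\Pi_{\mathcal P}(\mathbf I-\boldsymbol\Pi)\mathbf G\|_F<\gamma\nu$. Hence $\|\boldsymbol\Pi\mathbf G\boldsymbol\Pi_{\mathcal Q}\|_F\ge\gamma\nu$. By Lemma 5 again, $\mathbf Z=\boldsymbol\Pi\mathbf G\boldsymbol\Pi_{\mathcal Q'}$ has $\|\mathbf Z\|_F^2\ge\gamma^4\nu^2/3$. The new factors can represent $\mathbf F+\mathbf Z$, and $\mathbf Z$ is an orthogonal projection of $\mathbf G$. Therefore
$$\Phi(\mathbf F+\mathbf Z)\le\|\mathbf G-\mathbf Z\|_F^2\le\Phi(\mathbf F)-\gamma^4\nu^2/3 .$$
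As $\Phi(\mathbf F)$ never increases, after $\lceil3/\gamma^4\rceil$ rounds it is at most $\kappa^2\,\mathrm{OPT}+\varepsilon\nu^2/4$. In total, we have added $O(\gamma^{-8})$ partitions. □

## VI. Conclusion

We determined, assuming P $\neq$ NP, which ranks a polynomial-time algorithm can achieve for sparse BMTF with subpolynomial overhead in $1/\varepsilon$. Overlap on one side can be exploited fully, as in two-factor BMF. On both sides, no algorithm can improve both of the exponents obtained by making the clusters disjoint.

These are worst-case results. They do not describe random instances such as those in [1], and we have not shown that our hard instances are identifiable. The covering algorithm is polynomial only for fixed overlap and $\varepsilon$, and we have not tested it numerically. The main open question concerns larger overlap. Theorem 3 excludes average overlap $\varepsilon^{-c}$ for a small $c>0$, but not every function of $\varepsilon$. We do not know whether Theorem 4 has an analogue with a Boolean core.
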